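# Nesterov–Todd Paths of Strictly Complementary Semidefinite Programs Can Approximate Any Smooth Flow on a Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-central paths of Sim and Zhao are the integral curves of the affine scaling direction of an interior point method. We show that for the Nesterov–Todd (NT) direction their limiting dynamics can be essentially arbitrary, even under strict complementarity and arbitrarily near the central path. Given a smooth vector field $f$ on a torus, we construct a block-diagonal semidefinite program, in fact a second-order cone program, with the following property. From an open set of starting points, its NT paths approach a torus in the optimal set and follow there a vector field as $C^r$-close to $f$ as desired, in time proportional to $\log(1/\mu)$. With one extra angle, the same happens to the error divided by $\sqrt\mu$, for an open set of second-order cone programs with unique nondegenerate solutions. In contrast, we prove that the rescaled velocity of every HKM path tends to zero, for every strictly feasible, strictly complementary monotone semidefinite linear complementarity problem. In the power family of directions, the first behavior occurs exactly for the directions strictly between HKM and its dual.

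## 1 Introduction.

An interior point method (IPM) assigns a search direction to every strictly feasible point. For the monotone semidefinite linear complementarity problem (SDLCP), which includes semidefinite programming (SDP), Sim and Zhao [22] proposed to study the integral curves of the affine scaling direction. They called them off-central paths. A predictor step moves along the tangent of such a path, so the behavior of the paths as the duality gap parameter $\mu$ tends to zero bears on the local convergence of algorithms [21].

The standard directions are the AHO direction, the HKM direction and its dual, and the NT direction. In linear programming they coincide, and their paths are the weighted central paths, which converge [13]. Paths defined by algebraic equations remain regular in SDP. Under strict complementarity, the AHO paths $XY+YX=2\mu W$, $W\succ0$, are analytic at $\mu=0$ [19], and the weighted paths of [12] are analytic in $\sqrt\mu$. For SDP without strict complementarity, AHO paths with weights near the identity were recently shown to be analytic in a common root of $\mu$ [14].

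The HKM and NT paths are defined by ordinary differential equations (ODEs), and less is known about them. Our starting point is [23], where Sim and Zhao rescale the dual HKM equations. They prove that a path is analytic in $\sqrt\mu$ exactly when the off-diagonal block $Y_{12}/\sqrt\mu$ tends to zero and is analytic. They also bound the first derivative in $\sqrt\mu$ when the solution is unique. Sim [20] gave analyticity criteria for NT paths. These results treat the two directions in parallel, and they do not say what a path does when the criteria fail.

We show that the two directions differ fundamentally. We work with the power family of directions, indexed by $\kappa\in\mathbb R$, in which $\kappa=0,\frac12,1$ give the dual HKM, NT and HKM directions. Strict feasibility and strict complementarity hold throughout.

1. For $0<\kappa<1$, an arbitrarily small $C^r$ perturbation of any given smooth flow on a torus occurs as the limiting motion of paths in the optimal set of some SDP. This happens for an open set of starting points, in any prescribed neighborhood of the central path (Theorem 5.1). The set of accumulation points of an NT path can be a circle or a strange attractor.
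2. Nondegeneracy does not remove the phenomenon. For an open set of problems with unique nondegenerate solutions, such a flow, with one extra angle, governs the leading term of the error. The primal and dual errors both have exact order $\sqrt\mu$ (Theorem 5.2).
3. For $\kappa\le0$ and $\kappa\ge1$ this is impossible. On every monotone SDLCP, the velocity of every rescaled path with respect to $\log(1/\mu)$ is square integrable and tends to zero (Theorem 3.1). In particular, the condition $Y_{12}/\sqrt\mu\to0$ of [23] always holds for dual HKM paths.

The problems in 1 and 2 have Hermitian blocks of order at most two, so they are second-order cone programs. Openness of sets of problems and of starting points is meant within this block structure.

Chaos is known for discrete affine scaling iterations in linear programming [3, 4], where it is caused by long steps. Failures of affine scaling in SDP are given in [17], on an example for which the NT iteration converges. The behavior found here needs neither long steps nor poor centrality.

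Several of our tools come from other subjects. Realizing prescribed vector fields on invariant manifolds is a method known from parabolic equations [18]; see [24] for a related notion of universality. We also use phase reduction of coupled oscillators [10] and an approximation argument modeled on those for neural networks [7, 11].

Section 2 defines and rescales the paths. Section 3 treats the HKM directions. Section 4 shows that a simple model system can approximate any flow on a torus. Section 5 finds this model inside the NT equations and proves the main theorems. Section 6 lists open questions.

### 1.1 Notation.

The space $\mathbb S$ is either the space $S^n$ of real symmetric matrices or a space of complex Hermitian $n\times n$ matrices with a fixed block-diagonal pattern. We write $X\bullet Y=\operatorname{Re}\operatorname{Tr}(X^{\mathsf H}Y)$ and $[X,Y]=XY-YX$, where $\mathsf H$ denotes the conjugate transpose. The norm is the Frobenius norm, and $\odot$ is the entrywise product. We put $\mathbb T=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$.

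Along a path, $t=\sqrt\mu$ and $s=\log(1/\mu)$. A prime denotes $d/d\mu$ and a dot denotes $d/ds$.

## 2 Formulation and Rescaling of the ODEs for Off-Central Paths.

The SDLCP asks for $X,Y\in\mathbb S$ with

$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0, \tag{1}$$

where $A,B:\mathbb S\to\mathbb R^{\dim\mathbb S}$ are linear. We use the assumptions of [23].

**Assumption 2.1**

(a) *$A(X)+B(Y)=0$ implies $X\bullet Y\ge0$, and the map $(X,Y)\mapsto A(X)+B(Y)$ is onto.*

(b) *There is a strictly feasible pair, that is, $X,Y\succ0$ with $A(X)+B(Y)=q$.*

(c) *There is a solution $(X^*,Y^*)$ with $X^*+Y^*\succ0$.*

An SDP is the case in which the linear equations read $X\in\bar X+L$ and $Y\in\bar Y+L^\perp$, for a subspace $L\subset\mathbb S$. Two SDPs are close if their data $(L,\bar X,\bar Y)$ are close. We let $\mathcal N(\varepsilon)$ be the set of strictly feasible pairs with $\|Y^{1/2}XY^{1/2}-\bar\mu I\|<\varepsilon\bar\mu$, where $\bar\mu=X\bullet Y/n$.

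**Definition 2.1** *Let $\kappa\in\mathbb R$, $P=(Y(XY)^{-\kappa})^{1/2}$ and $H_P(U)=\frac12(PUP^{-1}+(PUP^{-1})^{\mathsf H})$. A **$\kappa$-path** is a strictly feasible solution $(X(\mu),Y(\mu))$ of*

$$H_P(XY'+X'Y)=\frac1\mu H_P(XY),\qquad A(X')+B(Y')=0. \tag{2}$$

These directions form the power class [16] within the commutative class of [15]. By [22], a solution through any strictly feasible pair exists for all $\mu>0$. The parameter $\mu$ is proportional to the duality gap, and we do not normalize the factor.

**Remark 2.1** Replacing each complex entry by its real $2\times2$ representation preserves products and adjoints, and doubles inner products. It turns a Hermitian SDP satisfying Assumption 2.1 into an SDP over $S^{2n}$ satisfying it, and $\kappa$-paths into $\kappa$-paths. So all paths constructed below also occur in the real setting of [23].

Given $X,Y\succ0$, choose $G$ with the same block pattern such that

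$$X=G\Lambda G^{\mathsf H},\qquad Y^{-1}=GG^{\mathsf H},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$

The $\lambda_i$ are the eigenvalues of $XY$. Define

$$a_{ij}=\frac{\lambda_i+\lambda_j}2,\qquad m_{ij}=\frac{\lambda_i^{1-\kappa}+\lambda_j^{1-\kappa}}{\lambda_i^{-\kappa}+\lambda_j^{-\kappa}},\qquad \mathcal K(U)=G\big(m\odot(G^{\mathsf H}UG)\big)G^{\mathsf H}. \tag{3}$$

The operator $\mathcal K=\mathcal K_{X,Y}$ is self-adjoint and positive definite on $\mathbb S$.

**Lemma 2.1** *The operator $\mathcal K$ is independent of the choice of $G$ and is analytic in $(X,Y)$. The first equation in (2) is equivalent to $X'+\mathcal K(Y')=X/\mu$.*

*Proof.* We have $P=W\Lambda^{-\kappa/2}G^{-1}$ with $W$ unitary, and $W$ drops out of (2). Put $U=G^{-1}X'G^{-\mathsf H}$ and $V=G^{\mathsf H}Y'G$. Up to a positive factor, entry $(i,j)$ of the equation is

$$(\lambda_i^{-\kappa}+\lambda_j^{-\kappa})U_{ij}+(\lambda_i^{1-\kappa}+\lambda_j^{1-\kappa})V_{ij}=\frac2\mu(\Lambda^{1-\kappa})_{ij}.$$

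This proves the equivalence. The same computation shows that $-\mathcal K(Y')$ is the unique solution $X'$ of $H_P(XY'+X'Y)=0$, which gives the first claim. **QED**

Let $J$ be the orthogonal projection onto the range of $X^*$. Subscripts 1 and 2 on submatrices refer to the ranges of $J$ and $I-J$. As in [23], put $D_t=J+t(I-J)$ and define the rescaled pair by

$$X=D_t\widetilde XD_t,\qquad Y=\mu D_t^{-1}\widetilde YD_t^{-1}. \tag{4}$$

Then $\widetilde X\widetilde Y$ is similar to $XY/\mu$. Write $U^J=\frac12(JU+UJ)$. From now on, $G,\Lambda,a,m$ and $\mathcal K$ are evaluated at $(\widetilde X,\widetilde Y)$, and $Q=G^{-1}JG$.

**Lemma 2.2** *The first equation in (2) is equivalent to*

$$\dot{\widetilde X}+\mathcal K(\dot{\widetilde Y})=R,\qquad R:=\mathcal K(\widetilde Y^J)-\widetilde X^J. \tag{5}$$

*The matrix $\widehat R=G^{-1}RG^{-\mathsf H}$ has entries*

$$\widehat R_{ij}=\tfrac14(\lambda_i-\lambda_j)(Q-Q^{\mathsf H})_{ij}+\tfrac12(m_{ij}-a_{ij})(Q+Q^{\mathsf H})_{ij}. \tag{6}$$

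*Along any solution of (5), the eigenvalues of $\widetilde X\widetilde Y$ are constant in each block of the pattern of $\mathbb S$.*

*Proof.* Differentiating (4) gives

$$\mu X'=D_t(\widetilde X-\widetilde X^J-\dot{\widetilde X})D_t,\qquad \mu Y'=\mu D_t^{-1}(\widetilde Y^J-\dot{\widetilde Y})D_t^{-1}.$$

Using $D_tG/t$ and $\mu\Lambda$ in (3) gives $\mathcal K_{X,Y}(\mu D_t^{-1}UD_t^{-1})=D_t\mathcal K(U)D_t$. Now (5) follows from Lemma 2.1. Formula (6) follows from

$$G^{-1}\widetilde X^JG^{-\mathsf H}=\tfrac12(Q\Lambda+\Lambda Q^{\mathsf H}),\qquad G^{\mathsf H}\widetilde Y^JG=\tfrac12(Q+Q^{\mathsf H}). \tag{7}$$

Finally, $m_{ii}=a_{ii}=\lambda_i$, so $\widehat R_{ii}=0$. Hence $\frac d{ds}\operatorname{Tr}(\widetilde X\widetilde Y)^p=p\sum_i\lambda_i^{p-1}\widehat R_{ii}=0$ in each block, for every integer $p\ge1$. **QED**

In particular, a path that starts in $\mathcal N(\varepsilon)$ stays there.

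We quote the next proposition from [23, Lemmas 2.1–2.6, Proposition 2.2 and the proof of Proposition 2.4]. Those proofs use only feasibility and the constancy of the eigenvalues of $XY/\mu$, so they apply to every $\kappa$.

**Proposition 2.1** *Let $\mathbb S=S^n$, and consider a $\kappa$-path under Assumption 2.1.*

(a) *For $0<\mu\le1$, the matrices $\widetilde X,\widetilde Y$ stay in a compact set of positive definite matrices.*

(b) *The linear equations can be written as $\mathcal M(t)(\widetilde X,\widetilde Y)=\tilde q$, where $\tilde q$ is constant and the linear map $\mathcal M(t)$ is polynomial in $t$. For every $t\ge0$, $\mathcal M(t)(U,V)=0$ implies $U\bullet V\ge0$.*

(c) *The rows of $\mathcal M(0)(U,V)$ fall into three groups, which involve only $(U_{11},V_{22})$, only $(U_{12},V_{12})$, and only $(U_{22},V_{11})$. The vector $\tilde q$ vanishes in the last two groups.*

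## 3 Asymptotic Behavior of HKM Paths.

In this section $\mathbb S=S^n$. We show that for $\kappa\le0$ the function

$$\Phi=\operatorname{Tr}(J\widetilde X\widetilde Y)$$

increases with $s$, up to an integrable error. The following inequality is the key. For $\kappa=0$, the fact that $\Delta\ge0$ is the minimal-lift property of the Bures–Wasserstein metric [2].

**Lemma 3.1** *Let $\kappa\le0$. On each compact set of positive definite pairs there is $c_0>0$ such that*

$$\Delta:=\widetilde X_{11}\bullet\widetilde Y_{11}-\widetilde X^J\bullet\mathcal K^{-1}(\widetilde X^J)\ \ge\ c_0\big(\|\widetilde Y_{12}\|^2+\|R\|^2\big).$$

*Proof.* Let $Z=\frac12(Q\Lambda+\Lambda Q^T)$. We have $\widetilde X_{11}\bullet\widetilde Y_{11}=\operatorname{Tr}(Q\Lambda Q^T)$. By (7), $\widetilde X^J\bullet\mathcal K^{-1}(\widetilde X^J)=\sum Z_{ij}^2/m_{ij}$. The identity

$$\lambda_jx^2+\lambda_iy^2-\frac{(\lambda_jx+\lambda_iy)^2}{\lambda_i+\lambda_j}=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}(x-y)^2$$

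therefore gives

$$\Delta=\sum_{i,j}\frac{\lambda_i\lambda_j}{4a_{ij}}(Q_{ij}-Q_{ji})^2+\sum_{i,j}\Big(\frac1{a_{ij}}-\frac1{m_{ij}}\Big)Z_{ij}^2. \tag{8}$$

For $\kappa\le0$, the mean $m_{ij}$ gives at least half of the weight to the larger eigenvalue. So $m_{ij}\ge a_{ij}$, and every term in (8) is nonnegative.

Since $Q-Q^T=G^T[\widetilde Y,J]G$, the first sum is at least a constant times $\|\widetilde Y_{12}\|^2$. By (7) we also have

$$\frac{\widehat R_{ij}}{m_{ij}}=\frac{\lambda_i-\lambda_j}{4a_{ij}}(Q_{ij}-Q_{ji})+\Big(\frac1{a_{ij}}-\frac1{m_{ij}}\Big)Z_{ij}.$$

Comparison with (8) gives $\|R\|^2=O(\Delta)$. **QED**

**Theorem 3.1** *Let Assumption 2.1 hold and let $\kappa\le0$. Along every $\kappa$-path,*

$$\int_0^\infty\Big(\|\dot{\widetilde X}\|^2+\|\dot{\widetilde Y}\|^2+\|\widetilde Y_{12}\|^2\Big)\,ds<\infty,$$

*and the integrand tends to zero. In particular, $Y_{12}(\mu)=o(\sqrt\mu)$ and $\mu(X'(\mu),Y'(\mu))\to0$ as $\mu\to0$. For $\kappa\ge1$ the same holds with $X$ and $Y$ exchanged.*

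*Proof.* Write $(U,V)=(\dot{\widetilde X},\dot{\widetilde Y})$. Since $\dot t=-t/2$, Proposition 2.1(b) gives $\mathcal M(t)(U,V)=O(t)$. The linear map $(U,V)\mapsto(\mathcal M(t)(U,V),\,U+\mathcal KV)$ is injective for $t\in[0,1]$, because on its kernel $0\le U\bullet V=-V\bullet\mathcal KV$. By compactness,

$$\|(U,V)\|\le C(\|R\|+t). \tag{9}$$

Thus $(U,V)$ is bounded and lies within $O(t)$ of the kernel of $\mathcal M(0)$. It follows that $U\bullet V\ge-Ct$. By Proposition 2.1(c), the pair formed by the off-diagonal parts of $\widetilde X$ and $\widetilde Y$ also lies within $O(t)$ of that kernel. So $\widetilde X_{12}\bullet\widetilde Y_{12}\ge-Ct$.

Substituting $\widetilde Y^J=\mathcal K^{-1}(R+\widetilde X^J)$ and using (5), we obtain

$$\begin{aligned}\dot\Phi&=U\bullet\widetilde Y^J+V\bullet\widetilde X^J=(U+\widetilde X^J)\bullet\mathcal K^{-1}R\\&=U\bullet\mathcal K^{-1}U+U\bullet V+\widetilde X^J\bullet\widetilde Y^J-\widetilde X^J\bullet\mathcal K^{-1}\widetilde X^J\\&=U\bullet\mathcal K^{-1}U+U\bullet V+\tfrac12\widetilde X_{12}\bullet\widetilde Y_{12}+\Delta\ \ge\ \Delta-C'e^{-s/2}.\end{aligned}$$

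As $\Phi$ is bounded, $\Delta$ is integrable. By Lemma 3.1, $R$ and $\widetilde Y_{12}$ are square integrable. They are Lipschitz in $s$, so they tend to zero. By (9), both properties pass to $(U,V)$. The formulas for $\mu X'$ and $\mu Y'$ in the proof of Lemma 2.2 show that these tend to zero.

Finally, $H_P(W)=H_{P^{-1}}(W^T)$ and $P^{-2}=X(YX)^{\kappa-1}$. Hence exchanging $X$ and $Y$ turns a $\kappa$-path into a $(1-\kappa)$-path. **QED**

For SDP, this improves the bounded derivative of [23, Theorem 4.1] to a vanishing derivative on the dual side.

**Corollary 3.1** *Consider an SDP that satisfies Assumption 2.1 and has a unique dual solution, and let $\kappa\le0$. Along every $\kappa$-path, $dY/dt\to0$ and $Y(\mu)-Y^*=o(\sqrt\mu)$.*

*Proof.* We have $dY_{11}/dt=O(t)$ and $dY_{12}/dt=\widetilde Y_{12}-2\dot{\widetilde Y}_{12}\to0$. If $V\in L^\perp$ has $V_{11}=0$ and $V_{12}=0$, then $Y^*+\theta V$ is optimal for small $\theta$, so $V=0$. Thus on $L^\perp$ the block $V_{22}$ is a linear function of $(V_{11},V_{12})$. Apply this to $dY/dt$ and to $Y-Y^*$. **QED**

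## 4 Realization of Vector Fields by a Model System.

By a **network** we mean a system on $\{z\in\mathbb C^N:z\ne0,\ \tau_k|z_k|^2<1\text{ for all }k\}$ of the form

$$\dot z=h(z)Mz,\qquad h(z)=\operatorname{diag}\Big(\rho_k\sqrt{1-\tau_k|z_k|^2}\Big), \tag{10}$$

where $M$ is Hermitian, the $\rho_k$ are real and nonzero, and $\tau_k\ge0$. It is invariant under the circle action $z\mapsto e^{i\phi}z$. We show that networks can approximate any flow on a torus.

In this section and the next, we fix a smooth vector field $f$ on $\mathbb T^d$, an integer $r\ge1$, and $\varepsilon>0$.

Let $F$ be a vector field of class $C^{r+1}$ with flow $\varphi_s$. We call a compact invariant $C^{r+1}$ submanifold $\mathcal T$ without boundary **normally attracting** if there are rates $a,b$ with $0<(r+1)a<b$ and a constant $C$ such that, for $s\ge0$:

- $D\varphi_{\pm s}$ has norm at most $Ce^{as}$ on the tangent bundle of $\mathcal T$;
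- the map induced by $D\varphi_s$ on the normal bundle has norm at most $Ce^{-bs}$.

We use the classical persistence theorem [5], [8, Theorem 4.1].

**Proposition 4.1** *Let $\mathcal T$ be normally attracting for $F$. There are a neighborhood $\mathcal W$ of $\mathcal T$ and constants $C,\gamma>0$ with the following properties.*

(a) *Every field $\widehat F$ that is sufficiently $C^{r+1}$-close to $F$ near $\mathcal T$ has a normally attracting manifold $\widehat{\mathcal T}\subset\mathcal W$, with rates close to those of $\mathcal T$. It is the image of an embedding of $\mathcal T$ that depends continuously on $\widehat F$ in the $C^{r+1}$ topology and is the inclusion when $\widehat F=F$.*

(b) *For each $p\in\mathcal W$ there is an $\widehat F$-orbit in $\widehat{\mathcal T}$ whose distance from the orbit of $p$ at time $s\ge0$ is at most $Ce^{-\gamma s}\operatorname{dist}(p,\widehat{\mathcal T})$.*

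We also need its form for slow manifolds.

**Lemma 4.1** *Let $F_\delta$ be a smooth family of vector fields. Let $S$ be a smooth manifold of zeros of $F_0$, at each point of which $DF_0$ has $\operatorname{codim}S$ eigenvalues with negative real part. Define the reduced field $\bar F$ on $S$ by projecting $\partial_\delta F_\delta|_{\delta=0}$ onto the tangent space of $S$ along the range of $DF_0$.*

*If $\mathcal T\subset S$ is normally attracting for $\bar F$, then for small $\delta>0$ the field $F_\delta$ has a normally attracting manifold $\Theta_\delta(\mathcal T)$. As $\delta\to0$, the embedding $\Theta_\delta$ tends to the inclusion in $C^{r+1}$, and the pullback of $F_\delta/\delta$ tends to $\bar F|_{\mathcal T}$ in $C^r$.*

*Proof.* By [6, Theorem 9.1], a relatively compact neighborhood of $\mathcal T$ in $S$ continues to a family of locally invariant manifolds $S_\delta$, of any prescribed finite smoothness. The fields $F_\delta/\delta$ on them converge to $\bar F$ in $C^{r+1}$. Proposition 4.1 gives $\Theta_\delta$ with the stated convergence, and $\Theta_\delta(\mathcal T)$ is normally attracting within $S_\delta$, with rates $\delta a$ and $\delta b$.

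On the normal bundle of $S_\delta$ the flow contracts at a rate bounded away from zero, since a fixed-time map does so at $\delta=0$. On the full normal bundle of $\Theta_\delta(\mathcal T)$, the flow is block triangular with these two normal parts on the diagonal. It therefore contracts at any rate below $\delta b$. **QED**

**Definition 4.1** *A smooth field that is invariant under a free circle action **carries** $f$ if its quotient by the action has a normally attracting torus $\Theta(\mathbb T^d)$, with $\Theta$ a $C^{r+1}$ embedding, on which the field pulls back to $cg$ with $c>0$ and $\|g-f\|_{C^r}<\varepsilon$.*

*A network **displays** $f$ if it carries $f$, the coordinate $z_1$ does not vanish over the torus, and the map $(|z_k|^2)_k$ is an embedding of the torus in $\mathbb R^N$.*

By Proposition 4.1, both properties survive small invariant perturbations. By Lemma 4.1, applied in the quotient, $F_\delta$ carries $f$ for small $\delta>0$ whenever its reduced field does.

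**Lemma 4.2** *There are $p$ and $c_{jl}\in\mathbb C$ such that the system*

$$\dot\phi_j=\operatorname{Im}\sum_{l\ne j}c_{jl}e^{i(\phi_l-\phi_j)},\qquad 0\le j\le p, \tag{11}$$

*carries $f$. Here the circle shifts all phases equally.*

*Proof.* For $a\in\mathbb C^d$ with $\sum_j|a_j|<1$, put

$$w_a(x)=1+\sum_ja_je^{ix_j},\qquad \sigma_a=w_a/|w_a|=w_a^{1/2}\,\bar w_a^{-1/2}.$$

The closed complex span of the functions $\sigma_a$ in $C^r(\mathbb T^d)$ contains their derivatives with respect to the parameters. At $a=0$, the derivative $\partial_a^\alpha\partial_{\bar a}^\beta\sigma_a$ is a nonzero multiple of $e^{i(\alpha-\beta)\cdot x}$, because no binomial coefficient of $\pm\frac12$ vanishes. So the span is dense.

Approximating the functions $ie^{ix_j}f_j(x)$, we find finitely many $a^k$ and $b_{jk}\in\mathbb C$ such that

$$g_j(x)=\operatorname{Im}\Big(e^{-ix_j}\sum_kb_{jk}\sigma_{a^k}(x)\Big)$$

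satisfies $\|g-f\|_{C^r}<\varepsilon$. Take phases $\phi_0,\dots,\phi_d$ and $\psi_k$, with $\dot\phi_0=0$ and

$$\dot\phi_j=\delta\operatorname{Im}\sum_kb_{jk}e^{i(\psi_k-\phi_j)},\qquad \dot\psi_k=\operatorname{Im}\Big(e^{i(\phi_0-\psi_k)}+\sum_{j=1}^da^k_je^{i(\phi_j-\psi_k)}\Big).$$

This system has the form (11). Put $x_j=\phi_j-\phi_0$. At $\delta=0$, the equations $e^{i(\psi_k-\phi_0)}=\sigma_{a^k}(x)$ define a torus $S$ of zeros in the quotient. Its transverse eigenvalues are $-|w_{a^k}(x)|<0$, and its reduced field is $g$. Apply Lemma 4.1 with $\mathcal T=S$. **QED**

To obtain (11) from a network, we need a stable oscillator. Let

$$h_0(z)=\operatorname{diag}\Big(\sqrt{9-8|z_1|^2},\,1,\,-3\Big),\qquad M_0=\begin{pmatrix}-1&1&0\\1&-2&1\\0&1&-\frac13\end{pmatrix},\qquad v=\begin{pmatrix}1\\1+i\\3i\end{pmatrix}.$$

**Lemma 4.3** *The field $h_0(z)M_0z-iz$ vanishes on the circle $e^{i\phi}v$. Its real linearization $\mathcal L$ at $v$ has a simple eigenvalue $0$ and five eigenvalues with negative real part. Moreover, $v^{\mathsf H}M_0v=0$.*

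*Proof.* The matrix

$$A_0=h_0(v)M_0=\begin{pmatrix}-1&1&0\\1&-2&1\\0&-3&1\end{pmatrix}$$

satisfies $A_0v=iv$. This gives the first claim, and also $v^{\mathsf H}M_0v=iv^{\mathsf H}h_0(v)^{-1}v=i(1+2-3)=0$.

We have $\mathcal Ly=(A_0-i)y-8i(\operatorname{Re}y_1)e_1$. In the variables $(y,\bar y)$, this is a rank-one perturbation of $\operatorname{diag}(A_0-i,A_0+i)$. The determinant of $\lambda-A_0$ is $\chi(\lambda)=(\lambda^2+1)(\lambda+2)$, and its $(1,1)$ cofactor is $\psi(\lambda)=\lambda^2+\lambda+1$. Let the subscripts $\pm$ denote evaluation at $\lambda\pm i$. The characteristic polynomial of $\mathcal L$ is

$$\begin{aligned}\chi_+\chi_-+4i(\psi_+\chi_--\psi_-\chi_+)&=\lambda^2(\lambda^2+4)(\lambda^2+4\lambda+5)+8\lambda(\lambda^3+2\lambda^2+6\lambda+2)\\&=\lambda\,(\lambda^5+4\lambda^4+17\lambda^3+32\lambda^2+68\lambda+16).\end{aligned}$$

The first column of the Routh table of the quintic is $1,4,9,\frac{32}9,\frac{47}2,16$. All entries are positive, so its roots have negative real part. **QED**

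The couplings in a network are Hermitian, whereas $c_{jl}$ and $c_{lj}$ in (11) are unrelated. The identity $v^{\mathsf H}M_0v=0$ overcomes this.

**Lemma 4.4** *Some network displays $f$.*

*Proof.* Let $\vartheta$ be the real linear functional on $\mathbb C^3$ that vanishes on the range of $\mathcal L$ and has $\vartheta(iv)=1$. Define $\ell\in\mathbb C^3$ by $\vartheta(h_0(v)y)=\operatorname{Im}(\ell^{\mathsf H}y)$ for all $y$. Then $\operatorname{Im}(\ell^{\mathsf H}M_0v)=1$, while $v^{\mathsf H}M_0v=0$. So $\ell$ and $v$ are linearly independent over $\mathbb C$.

Take $c_{jl}$ from Lemma 4.2. For $j<l$, we can choose a $3\times3$ matrix $C_{jl}$ with $\ell^{\mathsf H}C_{jl}v=c_{jl}$ and $v^{\mathsf H}C_{jl}\ell=\bar c_{lj}$. Put $C_{lj}=C_{jl}^{\mathsf H}$. Then $\ell^{\mathsf H}C_{jl}v=c_{jl}$ for all $j\ne l$.

For $z=(z^0,\dots,z^p)\in(\mathbb C^3)^{p+1}$, let $Ez\in\mathbb C^{2p}$ list the numbers $z_1^0+z_1^j$ and $z_1^0+iz_1^j$, $1\le j\le p$. Consider

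$$\dot z^j=h_0(z^j)\Big(M_0z^j+\delta\sum_{l\ne j}C_{jl}z^l+\delta^2(E^{\mathsf H}u)^j\Big),\qquad \dot u=Ez-u.$$

For $\delta>0$ this is a network in the variables $(z,\delta u)$.

Subtract the generator $i(z,u)$ of the circle action, which does not change the quotient. At $\delta=0$, the resulting field vanishes on the torus

$$z^j=e^{i\phi_j}v,\qquad u=(1+i)^{-1}Ez.$$

Its linearization is block triangular, with diagonal blocks conjugate to $\mathcal L$ and a block $-(1+i)I$. So the hypotheses of Lemma 4.1 hold in the quotient. The reduced field is

$$\dot\phi_j=\vartheta\Big(h_0(v)\sum_{l\ne j}C_{jl}v\,e^{i(\phi_l-\phi_j)}\Big),$$

which is (11). Hence the network carries $f$ for small $\delta>0$.

On the torus at $\delta=0$ we have $|z_1^0|=1$, and the numbers $|u_k|^2$ are $1+\cos(\phi_j-\phi_0)$ and $1-\sin(\phi_j-\phi_0)$. They embed the quotient of this torus. By the convergence of $\Theta_\delta$, the network displays $f$ for small $\delta>0$. **QED**

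We now bring the network into the form that will arise from an SDP. This is the only step that needs $0<\kappa<1$.

**Proposition 4.2** *Let $0<\kappa<1$. There is a network that displays $f$ and has $\tau_k=\rho_k^{-2}$ and $M=\kappa I-\Pi$, where $\Pi$ is an orthogonal projection in $\mathbb C^N$. Over its torus, $\Pi z\ne0$ and $(I-\Pi)z\ne0$.*

*Proof.* Start from Lemma 4.4. After a small perturbation, $M$ is invertible and all $\tau_k$ are positive. Dividing $z_k$ by $p_k>0$ replaces $(M_{kl},\rho_k,\tau_k)$ by $(p_kp_lM_{kl},\rho_k/p_k^2,\tau_kp_k^2)$. Taking $p_k^2=\tau_k\rho_k^2$, we obtain $\tau_k=\rho_k^{-2}$. Rescaling time, we may also assume that $M=W\operatorname{diag}(m_k)W^{\mathsf H}$, with $W$ unitary and all $|m_k|>1$.

Put

$$e_k=\frac{\kappa(\kappa-1)}{m_k},\qquad a_k=2\kappa-1-e_k,\qquad b_k=\sqrt{(\kappa-e_k)(e_k+1-\kappa)}.$$

Since $0<|e_k|<\kappa(1-\kappa)$, each $b_k$ is real and positive. The matrix $\begin{pmatrix}a_k&b_k\\b_k&e_k\end{pmatrix}$ has eigenvalues $\kappa$ and $\kappa-1$, and $a_k-b_k^2/e_k=m_k$. Let $\mathsf a,\mathsf b,\mathsf e$ be the corresponding diagonal matrices. Then

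$$\Sigma=\begin{pmatrix}W\mathsf aW^{\mathsf H}&W\mathsf b\\\mathsf bW^{\mathsf H}&\mathsf e\end{pmatrix}=\kappa I-\Pi$$

for an orthogonal projection $\Pi$.

Consider the network with matrix $\Sigma$ in variables $(z,y)$. Give the new coordinate $y_k$ the parameters $\rho=-1/(\delta e_k)$ and $\tau=\rho^{-2}$. After multiplication of the field by $\delta$, the system is

$$\dot z=\delta\,h(z)W(\mathsf aW^{\mathsf H}z+\mathsf by),\qquad \dot y_k=-\sqrt{1-\delta^2e_k^2|y_k|^2}\,\big(y+\mathsf e^{-1}\mathsf bW^{\mathsf H}z\big)_k.$$

At $\delta=0$ it vanishes on $S=\{y=-\mathsf e^{-1}\mathsf bW^{\mathsf H}z\}$, with transverse eigenvalues $-1$. On $S$ we have $\Sigma(z,y)=(Mz,0)$, so the reduced field is the original network. By Lemma 4.1, the new network displays $f$ for small $\delta>0$.

On $S$, $z\ne0$ implies $y\ne0$, so $(z,y)$ is not an eigenvector of the invertible matrix $\Sigma$. It therefore lies neither in the kernel nor in the range of $\Pi$. This persists on the torus for small $\delta$. Renaming $(z,y)$ as $z$ completes the proof. **QED**

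## 5 Asymptotic Behavior of NT Paths.

Let $0<\kappa<1$, and take $N,\Pi,\rho_k$ and $h=\operatorname{diag}(h_k)$ from Proposition 4.2. Consider the following SDP in Hermitian $2\times2$ blocks $X^1,\dots,X^N$:

$$\min\ \sum_kX^k_{22}\quad\text{subject to}\quad X^k_{11}=1,\quad \Pi(X^k_{12})_k=0,\quad X^k\succeq0. \tag{12}$$

This is just the conic form of minimizing $\|\xi\|^2$ over the subspace $\Pi\xi=0$. The linear conditions on the dual slack are $Y^k_{22}=1$ and $(I-\Pi)(Y^k_{12})_k=0$. The pair $(I,I)$ is strictly feasible. The unique solution is $(J,I-J)$, where $J=\operatorname{diag}(1,0)$ in each block.

The linear conditions are unchanged by the rescaling (4). Hence (5), together with $(\dot{\widetilde X},\dot{\widetilde Y})\in L\times L^\perp$, is an autonomous system on the strictly feasible set. Write

$$\widetilde X^k=\begin{pmatrix}1&\xi_k\\\bar\xi_k&\beta_k+|\xi_k|^2\end{pmatrix},\qquad \widetilde Y^k=\begin{pmatrix}\alpha_k+|\eta_k|^2&\eta_k\\\bar\eta_k&1\end{pmatrix},\qquad z=\xi+\eta,$$

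so that $\eta=\Pi z$. Conjugating all blocks by $\operatorname{diag}(e^{i\phi},1)$ is a symmetry of the system, and it acts by $z\mapsto e^{i\phi}z$.

By Lemma 2.2, the quantities

$$\det(\widetilde X^k\widetilde Y^k)=\alpha_k\beta_k,\qquad \operatorname{Tr}(\widetilde X^k\widetilde Y^k)=\alpha_k+\beta_k+|z_k|^2$$

are conserved. We call their values the **level** of the path. Where each $\alpha_k-\beta_k$ has a fixed nonzero sign, $z$ and the level are smooth coordinates.

Take the level with determinants $1$ and traces $2+\delta^2\rho_k^2$, and put $z=\delta\zeta$. Then $(\sqrt{\alpha_k}-\sqrt{\beta_k})^2=\delta^2(\rho_k^2-|\zeta_k|^2)$. We choose the branch

$$\sqrt{\alpha_k}-\sqrt{\beta_k}=\delta h_k(\zeta). \tag{13}$$

**Lemma 5.1** *On the branch (13), the rescaled $\kappa$-paths of (12) satisfy*

$$\dot\zeta=\frac\delta2\,h(\zeta)(\kappa I-\Pi)\zeta+O(\delta^2).$$

*The error estimate holds with all derivatives in $\zeta$, on compact subsets of $\{|\zeta_k|<|\rho_k|\}$.*

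*Proof.* The rescaled pair is real analytic in $(\delta,\zeta)$, also at $\delta=0$. We have $\alpha_k=1+\delta h_k+O(\delta^2)$ and $\beta_k=1-\delta h_k+O(\delta^2)$. Thus

$$\widetilde Y=I+\delta Y_1+O(\delta^2),\qquad \widetilde Y^{1/2}\widetilde X\widetilde Y^{1/2}=I+\delta V+O(\delta^2),$$

where

$$V^k=\begin{pmatrix}h_k&\zeta_k\\\bar\zeta_k&-h_k\end{pmatrix},\qquad (Y_1^k)_{12}=(\Pi\zeta)_k.$$

Since $\lambda_i=1+O(\delta)$, we have $m_{ij}-a_{ij}=-\frac\kappa4(\lambda_i-\lambda_j)^2+O(\delta^3)$. So (6) becomes

$$\widehat R=\tfrac14[\Lambda,Q-Q^{\mathsf H}]-\tfrac\kappa8[\Lambda,[\Lambda,Q+Q^{\mathsf H}]]+O(\delta^3).$$

Write $G=\widetilde Y^{-1/2}W$ with $W$ unitary. Conjugation by $W$ sends $\widehat R$ to $\widetilde Y^{1/2}R\widetilde Y^{1/2}$ and $\Lambda$ to $I+\delta V+O(\delta^2)$. It sends $Q$ to $\widetilde Y^{1/2}J\widetilde Y^{-1/2}=J+\frac\delta2[Y_1,J]+O(\delta^2)$. Therefore

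$$R=\frac{\delta^2}4\,[V,[Y_1-\kappa V,J]]+O(\delta^3).$$

In block $k$, the inner commutator is $\begin{pmatrix}0&-w\\\bar w&0\end{pmatrix}$ with $w=((\Pi-\kappa I)\zeta)_k$. The $(1,2)$ entry of the double commutator is $-2h_kw$.

As $\mathcal K=I+O(\delta)$ and the two velocities are orthogonal, (5) shows that both are $O(\delta^2)$. Hence $\dot{\widetilde X}+\dot{\widetilde Y}=R+O(\delta^3)$. Its $(1,2)$ entries, divided by $\delta$, give the stated equation. The exact field is real analytic in $(\delta,\zeta)$, so the estimate extends to derivatives. **QED**

By Lemma 5.1 and Propositions 4.1 and 4.2, we can fix $\delta>0$ so small that the following hold on this level.

(i) The system carries $f$, with rates satisfying $(r+1)a<b<\frac12$.

(ii) Over its torus, $z_1$, $\xi$ and $\eta$ are nonzero, and the pairs lie in $\mathcal N(\varepsilon)$.

(iii) The map $(\widetilde Y^k_{11})_k$ is an embedding of the torus in $\mathbb R^N$.

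For (iii), note that $(\widetilde Y^k_{11}-1)/\delta\to h_k$ with all derivatives, and that $|\zeta_k|^2=\rho_k^2-h_k^2$.

Our first main theorem makes this motion visible in the optimal set.

**Theorem 5.1** *Let $0<\kappa<1$, let $f$ be a smooth vector field on $\mathbb T^d$, and let $r\ge1$ and $\varepsilon>0$. There are an SDP with Hermitian blocks of orders one and two that satisfies Assumption 2.1, a nonempty open set $\mathcal U\subset\mathcal N(\varepsilon)$, and constants $c,\gamma>0$ with the following property.*

*Every $\kappa$-path with $(X(1),Y(1))\in\mathcal U$ satisfies*

$$X(\mu)=\iota\big(x(c\log(1/\mu))\big)+O(\mu^\gamma)\qquad(\mu\to0). \tag{14}$$

*Here $\iota$ is a $C^r$ embedding of $\mathbb T^d$ in the primal optimal set, and $x(\cdot)$ is an orbit of a vector field $g$ with $\|g-f\|_{C^r}<\varepsilon$. The pair $(g,\iota)$ depends only on the eigenvalues of the blocks of $X(1)Y(1)$, and every orbit of $g$ arises from such a path.*

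*Proof.* Add to (12) the scalar variables $x_k^\pm=1\pm w_k\ge0$. Replace the condition $X^k_{11}=1$ by

$$X^k_{11}=1+\nu w_k,$$

where $\nu\geq0$ is small. The new dual slacks $y_k^\pm$ satisfy $y_k^+-y_k^-+\nu Y^k_{11}=0$, and the other dual conditions are unchanged.

The primal optimal set is the cube given by $X^k=\operatorname{diag}(1+\nu w_k,0)$, $w\in[-1,1]^N$. The dual solution is $Y^k=\operatorname{diag}(0,1)$, $y^\pm=0$. Assumption 2.1 holds, with $J=1$ on the scalar blocks. The linear conditions are again invariant under (4) and under the circle action, so the rescaled system is autonomous and invariant.

Add the conserved products $x_k^\pm\widetilde y_k^\pm$ to the level, and first set them equal to $1$. The new dual condition then reads

$$\frac{2w_k}{1-w_k^2}=\nu\widetilde Y^k_{11}. \tag{15}$$

At $\nu=0$ the scalar blocks decouple, and their variables are smooth functions of the conserved products. So for small $\nu$, the variable $z$ and the level remain coordinates near the torus. The field in $z$ depends smoothly on $\nu$ and on the level.

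By (i), (iii) and Proposition 4.1, for small $\nu>0$ the system carries $f$ and $(\widetilde Y^k_{11})_k$ embeds its torus. Fix such a $\nu$. By (15), $w$ also embeds the torus. By Proposition 4.1 again, on all nearby levels the system carries $f$ and $w$ embeds its torus $\Theta(\mathbb T^d)$. Let $\iota(x)$ be the optimal solution with parameter $w(\Theta(x))$.

Let $\mathcal U$ consist of the pairs on these levels whose class $[z]$ lies in a small attracting neighborhood $\mathcal W$ as in Proposition 4.1. It is open, and by (ii) we can take it inside $\mathcal N(\varepsilon)$. For a path starting in $\mathcal U$, part (b) of that proposition gives

$$w(s)=w(\Theta(x(cs)))+O(e^{-\gamma s})$$

for some orbit $x$ of $g$. By (4), $X(\mu)$ is within $O(\sqrt\mu)$ of the optimal solution with parameter $w(s)$. Taking $\gamma\le\frac12$ proves (14). Starting on the torus itself gives every orbit of $g$. **QED**

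A generic SDP has a unique solution, so its paths converge. The second main theorem shows that the same dynamics can then govern the error, and that perturbing the data does not destroy it. Nondegeneracy is meant in the sense of [1].

**Theorem 5.2** *Let $\kappa,f,r,\varepsilon$ be as in Theorem 5.1. There are $N$, a nonempty open set of SDPs with $N$ Hermitian $2\times2$ blocks, and constants $c,\gamma,\mu_0>0$ with the following properties.*

*Each of these problems is strictly feasible and has a unique, strictly complementary, primal and dual nondegenerate solution $(X^*,Y^*)$. Each has a nonempty open set $\mathcal U\subset\mathcal N(\varepsilon)$ such that every $\kappa$-path with $(X(\mu_0),Y(\mu_0))\in\mathcal U$ satisfies*

$$\frac{(X(\mu)-X^*,\ Y(\mu)-Y^*)}{\sqrt\mu}=\iota\big((x,\phi)(c\log(1/\mu))\big)+O(\mu^\gamma). \tag{16}$$

*Here $\iota:\mathbb T^d\times\mathbb T\to\mathbb S\times\mathbb S$ is a $C^r$ embedding, and neither of its two components vanishes anywhere. The curve $(x,\phi)$ is an orbit of a vector field $(g(x,\phi),\omega(x,\phi))$ with $\|g-f\|_{C^r}<\varepsilon$. Every orbit of this field arises from such a path.*

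*Proof.* The affine feasible set of (12) has the coordinates

$$\big(X^k_{22},\ Y^k_{11},\ X^k_{12}+Y^k_{12}\big)_k. \tag{17}$$

Up to constant factors, these are the entries of the linearization of $XY+YX$ at the solution. So every nearby problem has a nearby point of its affine feasible set with $XY+YX=0$.

At this point, let $e$ be an eigenvector of $X^k$ with eigenvalue $\lambda$ near $1$. Then $X^kY^ke=-\lambda Y^ke$. Since $-\lambda$ is not an eigenvalue of $X^k$, we get $Y^ke=0$. Likewise, $X^k$ annihilates the leading eigenvector of $Y^k$. Hence the point is a strictly complementary solution with blocks of rank one.

A blockwise congruence $(X,Y)\mapsto(TXT^{\mathsf H},T^{-\mathsf H}YT^{-1})$, with $T$ near $I$, moves this solution to $(J,I-J)$. By (3), it preserves $\kappa$-paths, and it also preserves $\mathcal N(\varepsilon)$. We may thus assume that the affine feasible set is a graph

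$$(X^k_{11}-1,\ Y^k_{22}-1,\ Y^k_{12})_k=\Gamma\big((X^k_{22},\ Y^k_{11},\ X^k_{12}+Y^k_{12})_k\big), \tag{18}$$

where $\Gamma$ is real linear and close to its value $\Gamma_0$ for (12). An element of $L\times L^\perp$ with zero coordinates (17) is zero. This gives uniqueness and both nondegeneracy conditions. Strict feasibility is an open condition.

Put $p=(\widetilde X^k_{22},\widetilde Y^k_{11},z_k)_k$, where $z_k=\widetilde X^k_{12}+\widetilde Y^k_{12}$. The argument of $\Gamma$ in (18) is $(t^2\widetilde X^k_{22},t^2\widetilde Y^k_{11},tz_k)_k$, which is divisible by $t$. So (18) expresses $(\widetilde X,\widetilde Y)$ as a polynomial in $(p,t,\Gamma)$. At $\Gamma=\Gamma_0$ this polynomial does not involve $t$.

Substitute it into (5) and use $\dot t=-t/2$. We obtain a linear equation for $\dot p$ that is nonsingular at $\Gamma_0$. This defines an autonomous system in $(p,t)$ near the torus, for small $t$ of either sign, which depends smoothly on $\Gamma$. By Lemma 2.2 the level is conserved. On each level we use the coordinates $(z,t)$.

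At $\Gamma_0$, on the level fixed above, the system is the product of the system for (12) with $\dot t=-t/2$. Let $\widehat{\mathcal T}$ be the preimage of its torus under the quotient map. By (ii), $\widehat{\mathcal T}$ is parametrized by $x$ and $\phi=\arg z_1$, and the flow on it has the form

$$\dot x=cg(x),\qquad \dot\phi=c\,\omega(x). \tag{19}$$

The derivative of this flow is $O(e^{a|s|})$. The normal bundle of $\widehat{\mathcal T}$ is the pullback of the normal bundle in the quotient. The $t$-direction contracts at rate $\frac12>b$. So $\widehat{\mathcal T}\times\{0\}$ is normally attracting.

Proposition 4.1 now applies to all nearby $\Gamma$ and levels, with no need for symmetry. The persisting torus is compact and invariant, so it lies in $\{t=0\}$. Its field is $C^r$-close to (19). Fix a small $t_0=\sqrt{\mu_0}>0$. Let $\mathcal U$ consist of the pairs whose rescaling at $\mu_0$ has a nearby level and has $(z,t_0)$ in the attracting neighborhood. For these paths, $z(s)$ approaches an orbit on the torus exponentially.

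Each orbit on the torus is obtained in this way. Indeed, its strong stable fiber [8, Theorem 4.1] is close to a fiber of the product system, which contains a segment in the $t$-direction. So the fiber meets $\{t=t_0\}$ near the torus.

Finally, by (18),

$$(X-X^*,\,Y-Y^*)=t\,\Xi(z)+O(t^2),$$

where $\Xi(z)\in L\times L^\perp$ is the element with coordinates $(0,0,z_k)_k$ in (17). The linear map $\Xi$ is injective. By (ii) and continuity, both of its components are nonzero on the torus. Composing $\Xi$ with the parametrization of the torus gives $\iota$ and (16). **QED**

Persistent properties of $f$ pass to the paths.

**Corollary 5.1** *Let $0<\kappa<1$.*

(a) *There is an SDP as in Theorem 5.1 with an open set of starting points whose $\kappa$-paths are asymptotic to nonconstant periodic functions of $\log(1/\mu)$.*

(b) *Let $\Omega$ be a compact hyperbolic set of a smooth flow in $\mathbb R^d$ that is the forward limit set of one of its points, for example a suspended Smale solenoid. Then an SDP satisfying Assumption 2.1 has a $\kappa$-path whose set of accumulation points as $\mu\to0$ is homeomorphic to $\Omega$.*

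(c) *Suppose that $f$ has a hyperbolic attractor with nontrivial unstable bundle. For small $\varepsilon$, the open sets in Theorem 5.2 have nonempty open subsets on which every orbit occurring in (16) has a positive Lyapunov exponent.*

*Proof.* For (a), take $d=1$, $f=1$ and $\varepsilon<1$ in Theorem 5.1. The dual variable converges in that construction.

For (b), cut the field off outside a ball containing $\Omega$ and place it in $\mathbb T^d$. Every sufficiently $C^1$-close field $g$ has an invariant set on which its flow is orbit equivalent to the flow on $\Omega$ [9, Section 18.2]. Apply (14) to an orbit whose forward limit set is this set.

For (c), there are a compact neighborhood $K$ of the attractor and a continuous field of closed cones $C_x$ on $K$ with the following property. Some fixed-time map of $f$ sends $K$ into its interior, sends the cones strictly into the cones, and stretches their vectors by more than $2$. This property is $C^1$-open, so it holds for the field $g$ in (19).

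For large $C$, it then holds for the whole system (19) with the cones

$$\{(x_1,\phi_1):x_1\in C_x,\ |\phi_1|\le C|x_1|\},$$

where lengths are measured by $|x_1|$. It persists for nearby problems and levels. By Proposition 4.1(b), it suffices to take $t_0$ small and to keep the starting points near a part of the torus that lies over the interior of $K$. **QED**

Theorem 3.1, Corollary 5.1(a) and Remark 2.1 give an exact classification of the directions.

**Corollary 5.2** *Let $\kappa\in\mathbb R$. We have $\mu(X'(\mu),Y'(\mu))\to0$ along every $\kappa$-path of every SDLCP over real symmetric matrices satisfying Assumption 2.1 if and only if $\kappa\le0$ or $\kappa\ge1$.*

## 6 Conclusion and Future Directions.

Under strict complementarity, the three standard directions have three different kinds of paths near the central path. AHO paths are analytic at the solution [19]. HKM paths need not be analytic [22], but their rescaled velocity always tends to zero. NT paths can follow an approximation of any smooth flow on a torus forever. In the model of Lemma 5.1, the last distinction comes from the matrix $\kappa I-\Pi$, which can be indefinite exactly when $0<\kappa<1$.

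It is suggested in [23] that algorithms might follow the paths as functions of $\sqrt\mu$. For NT paths, Theorem 5.2 shows that the coefficient of $\sqrt\mu$ need not have a limit, and can vary chaotically, on an open set of nondegenerate problems. An analysis of such an algorithm therefore cannot rest on a general expansion of these paths in powers of $\sqrt\mu$.

Our results concern the continuous paths, and they do not contradict any complexity bound for IPMs. We have not estimated the size of the problems, the size of the open sets, or the constant $c$. The following questions remain.

1. Does Theorem 5.2 hold on an open set of real SDPs with no block structure?
2. Can every polynomial flow on a sphere be realized exactly by NT paths?
3. What is the smallest problem with a chaotic NT path?
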